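# A Single-Induction Proof of the Finite-Boundary Reduction for Strong Familywise Error in Active-Count-Coupled Efficacy–Toxicity Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-arm efficacy–toxicity trial, the stopping boundary for one dose may depend on how many doses are still active. Kojima, Sunami and Takeda (2026) showed that, for monotone rules of this kind, the worst-case familywise error rate over all outcome distributions is attained at one of $3^K-1$ boundary configurations, where $K$ is the number of arms. Their argument combines a pathwise lemma, which compares two complete runs of the trial, with patient-level couplings, which produce runs to which the lemma applies. We prove the same theorem under the same assumptions without either device. When a dropped arm is recorded as having the worst possible data, every step of the trial becomes an increasing map. One induction over patients and an elementary inequality for a single patient then give the result. The same induction covers ordered toxicity and certain drifting or dependent outcomes.

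## 1 Introduction

Randomized dose-optimization trials follow several doses in parallel and drop those that appear ineffective or too toxic. Before such a design is used, one needs to know the largest probability that it retains an unacceptable dose. This is the strong familywise error rate (FWER).

A dose can be unacceptable through either endpoint, and the two endpoints can be associated in any way, so the maximization ranges over a continuum. Moreover, if the boundaries relax when more arms are active, as in Mulier et al. (2024), a good dose can help a bad one to survive. The arms then cannot be examined separately, and the worst case may contain doses that are not null.

Earlier work supplies the form of the answer. Placing one parameter on its null boundary and the others at their most favourable values is classical for union null hypotheses (Lehmann, 1952; Berger, 1982). Yin, Wang and Zhang (2019) located the maximum type I error of single-arm response–toxicity designs. Kojima, Sunami and Takeda (2026) solved the coupled multi-arm problem by showing that three distributions per arm suffice. Their two null distributions also appear in the enrichment design of Takeda, Yimer and Kojima (2026). The proof of Kojima et al., which is the only one we know, has two parts. Their Lemma 1 shows that a favourable change to the whole outcome array enlarges the active set before and after every analysis. Patient-level couplings then turn an arbitrary configuration into a boundary configuration through such changes.

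We give a proof that needs no second outcome array, no auxiliary randomization and no preliminary lemma. The theorem and the boundary distributions are due to Kojima et al. The pattern of the induction is the standard one for comparing stochastically monotone Markov chains (Daley, 1968; see Kamae, Krengel and O'Brien, 1977, for partially ordered spaces), although we use no result from that theory. Our contribution is to write the trial in a form for which this induction is the whole proof.

Section 2 describes the trial and states the results. Section 3 works through a small example, and Section 4 compares the two arguments. All proofs are in the Supplementary Material, which is included below.

## 2 Methods

We recall the model, write the trial as a recursion, and then state the reduction.

### 2.1 Trial framework and monitoring rules

There are $K\ge2$ arms with $N$ potential patients each. A patient's outcome $Y=(Y_E,Y_T)\in\{0,1\}^2$ records efficacy and toxicity. Outcomes are independent across patients. On arm $k$ they have an arbitrary distribution $\pi_k$ on $\{0,1\}^2$, with efficacy probability $p_{E,k}$ and toxicity probability $p_{T,k}$. Given $\phi_E,\phi_T\in(0,1)$, arm $k$ is *inadmissible* if $p_{E,k}\le\phi_E$ or $p_{T,k}\ge\phi_T$.

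Each arm has potential analyses at sample sizes $0<n_1<\dots<n_J=N$. A timing process arranges these into successive *opportunities*, at each of which one or more arms are due for their next analysis. An arm is *active* until it fails an analysis or completes its last one. When $m$ arms are active, arm $k$ passes its $j$th analysis if its cumulative counts $x=(x_E,x_T)$ lie in a prespecified region $\mathcal R_{kj}(m)$. Let $R_k$ be the event that arm $k$ passes all $J$ analyses and is declared promising. Priors and posterior cutoffs matter only through the regions they induce.

For both outcomes and counts, write $x\preceq x'$ if $x_E\le x'_E$ and $x_T\ge x'_T$. The following restates Assumption 1 of Kojima et al.

**Assumption 1.**

(i) All arms start active and none is added. An arm leaves its schedule early only by failing an interim analysis.

(ii) Both endpoints are observed for every patient used in an analysis.

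(iii) A decision depends on the data only through the arm's own cumulative counts and the number of active arms.

(iv) The timing process is part of the design and is independent of the outcomes. Analyses of dropped arms are skipped. All decisions at one opportunity use the active count just before it.

(v) If $x\in\mathcal R_{kj}(m)$, $x\preceq x'$ and $m\le m'$, then $x'\in\mathcal R_{kj}(m')$.

### 2.2 Strong familywise error and the monitoring state

Let $\mathfrak T_U$ be the set of all configurations $\Theta=(\pi_1,\dots,\pi_K)$, and let $\mathcal I_0(\Theta)$ be the set of inadmissible arms under $\Theta$. Define
$$
\operatorname{FWER}(\Theta)=\mathbb P_\Theta\Bigl(\bigcup_{k\in\mathcal I_0(\Theta)}R_k\Bigr),
$$
which is zero if $\mathcal I_0(\Theta)$ is empty.

Fix a realization of the timing. Go through the opportunities in order, and for each one list the potential patients whose outcomes it would be the first to use. This numbers the patients $r=1,\dots,KN$, and each opportunity directly follows the last patient listed for it. Patient $r$ belongs to arm $k(r)$ and has outcome $Y_r$.

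The *state* is $z=(z_1,\dots,z_K)$. Here $z_k$ is the pair of counts among the patients listed so far on arm $k$, or the symbol $\dagger$ if that arm has failed an analysis. We treat $\dagger$ as the worst possible data, which no later patient can repair:
$$
\dagger\preceq x\quad\text{for all }x,\qquad \dagger+y=\dagger .
$$
States are ordered coordinatewise, and *increasing* means order-preserving. At each step we consider only the finitely many states whose counts are possible for the patients listed so far. Write $z+_k y$ for $z$ with $y$ added to its $k$th coordinate.

Suppose that an opportunity follows patient $r$. Its active count $m_r(z)$ is the number of arms $\ell$ with $z_\ell\ne\dagger$ whose final analysis does not belong to an earlier opportunity. Let $D_r(z)$ be $z$ with $\dagger$ written in place of each count pair $z_\ell$ that is due for an analysis, say the $j$th, and lies outside $\mathcal R_{\ell j}(m_r(z))$. If no opportunity follows patient $r$, let $D_r(z)=z$. Starting from the state $Z_0$ in which all counts are zero, the trial is
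$$
Z_r=D_r\bigl(Z_{r-1}+_{k(r)}Y_r\bigr),\qquad R_k=\{Z_{KN,k}\ne\dagger\}. \tag{1}
$$

### 2.3 Finite-boundary reduction

The three boundary distributions are as follows.

- Under $L_E$, $Y_E$ is Bernoulli$(\phi_E)$ and $Y_T=0$.
- Under $L_T$, $Y_E=1$ and $Y_T$ is Bernoulli$(\phi_T)$.
- Under $A$, $Y=(1,0)$.

The first two are inadmissible and the third is not. Put $\mathcal B_U=\{L_E,L_T,A\}^K\setminus\{(A,\dots,A)\}$, a set of $3^K-1$ configurations.

**Theorem 1** (Kojima, Sunami and Takeda, 2026). *In the model of Section 2.1, under Assumption 1,*
$$
\sup_{\Theta\in\mathfrak T_U}\operatorname{FWER}(\Theta)=\max_{g\in\mathcal B_U}\mathbb P_g\Bigl(\bigcup_{k\in\mathcal I_0(g)}R_k\Bigr).
$$

The proof is in Supplementary Section S1.1.

**Remark 1.** The proof bounds the expectation of every increasing function of the final state. The expected number of falsely retained arms is therefore also maximized on $\mathcal B_U$, as is the probability of retaining at least any given positive number of inadmissible arms.

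The reduction of Kojima et al. for ordered doses follows from the same proof. Let $\mathfrak T_M$ consist of the configurations with $p_{T,1}\le\dots\le p_{T,K}$, and put $\mathcal B_M=\mathcal B_U\cap\mathfrak T_M$.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\sup_{\mathfrak T_M}\operatorname{FWER}=\max_{\mathcal B_M}\operatorname{FWER}$, and $|\mathcal B_M|=2^{K+1}-2$.*

Because the induction treats one patient at a time, it does not require the actual outcomes to be independent or identically distributed.

**Proposition 1.** *Let Assumption 1 hold and let $g\in\mathcal B_U$. Let $\mathbb P$ be any joint distribution of the outcomes with the following property. Given the timing and $Y_1,\dots,Y_{r-1}$, patient $r$ has efficacy probability at most $\phi_E$ whenever $g_{k(r)}=L_E$, and toxicity probability at least $\phi_T$ whenever $g_{k(r)}=L_T$. Then*
$$
\mathbb P\Bigl(\bigcup_{k\in\mathcal I_0(g)}R_k\Bigr)\le\operatorname{FWER}(g).
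$$

Both results are proved in Supplementary Section S1.2.

## 3 Numerical illustration

The following example, which is not needed for the proofs, can be checked by hand. Take $K=2$, simultaneous analyses at $n_1=1$ and $n_2=2$, and $\phi_E=\phi_T=0.3$. On both arms let
$$
\mathcal R_{k1}(1)=\mathcal R_{k1}(2)=\{(1,0)\},\qquad \mathcal R_{k2}(1)=\varnothing,\qquad \mathcal R_{k2}(2)=\{(2,0)\}.
$$
These regions satisfy Assumption 1(v). An arm is retained exactly when both of its own patients and the first patient of the other arm have outcome $(1,0)$. If $u_k$ is the probability of that outcome on arm $k$, then
$$
\operatorname{FWER}(\Theta)=u_1u_2\Bigl\{1-\prod_{k\in\mathcal I_0(\Theta)}(1-u_k)\Bigr\}.
$$
The value of $u_k$ is $0.3$ under $L_E$, $0.7$ under $L_T$ and $1$ under $A$.

**Table 1.** Exact error rates at the boundary configurations, up to exchange of the arms.

| Configuration | $(L_E,L_E)$ | $(L_E,L_T)$ | $(L_T,L_T)$ | $(A,L_E)$ | $(A,L_T)$ |
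|---|---|---|---|---|---|
| FWER | 0.0459 | 0.1659 | 0.4459 | 0.0900 | 0.4900 |

Theorem 1 gives a strong FWER of $0.49$. The displayed formula confirms this, since it increases in each $u_k$ and every inadmissible arm has $u_k\le0.7$. The maximum occurs at a mixed configuration, as in the five-dose coupled design of Kojima et al.

## 4 Discussion

The original argument needs an inclusion that holds along entire trial histories, and a joint construction of two outcome arrays with the right distributions. The present proof checks two local facts: one opportunity preserves the order of states, and one patient is dominated by the corresponding boundary distribution. A single induction joins them. The first fact is the direct content of Assumption 1(v), on which the pathwise lemma also rests. Our comparison follows the account in the main text of Kojima et al.; we have not examined their supplement.

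The symbol $\dagger$ does most of the bookkeeping. It puts the counts and the status of an arm into one order, so that the proof need not distinguish interim from final analyses or simultaneous from staggered ones. The association between efficacy and toxicity disappears in (4) below, where one endpoint is set to its best value before averaging.

The inductive step also computes the error rate. For fixed timing, start from the indicator of false retention, apply the map $h\mapsto\bar h$ of Section S1.1 for $r=KN,\dots,1$, and evaluate at $Z_0$. The result is $\operatorname{FWER}(g)$. Thus a finite-state recursion, the kind of tool that Kojima et al. use for verification, also proves that boundary configurations suffice.

The proof does not cover outcome-dependent timing, because the list of patients must be fixed in advance. Nor does it cover early stopping for success, under which better data can lower the active count.

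## Supplementary material

### S1.1 Proof of Theorem 1

Since $\mathcal B_U\subset\mathfrak T_U$, the supremum is at least the maximum. For the converse, take $\Theta$ with $I=\mathcal I_0(\Theta)\neq\varnothing$ and set
$$
g_k=\begin{cases}L_T&\text{if }p_{T,k}\ge\phi_T,\\ L_E&\text{if }p_{T,k}<\phi_T\text{ and }p_{E,k}\le\phi_E,\\ A&\text{otherwise.}\end{cases}\tag{2}
$$
Then $g\in\mathcal B_U$ and $\mathcal I_0(g)=I$. It suffices to show $\operatorname{FWER}(\Theta)\le\operatorname{FWER}(g)$. By Assumption 1(iv) we may fix the timing and average over it at the end.

Each $D_r$ is increasing. Indeed, $z\preceq z'$ implies $m_r(z)\le m_r(z')$, so by Assumption 1(v) an arm that passes in $z$ also passes in $z'$. Hence every count pair that $D_r$ keeps in $z$ is matched by one at least as good that it keeps in $z'$. All other coordinates of $D_r(z)$ equal the least element $\dagger$.

We prove by induction on $r$ that
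$$
\mathbb E_\Theta\,h(Z_r)\le\mathbb E_g\,h(Z_r)\quad\text{for every increasing real function }h. \tag{3}
$$
For $r=0$ the two sides are equal. For $r\ge1$, let $k=k(r)$, let $h$ be increasing, and put
$$
f_z(y)=h\bigl(D_r(z+_k y)\bigr),\qquad \bar h(z)=\mathbb E_{g_k}f_z(Y).
$$
Since $f_z(y)$ is increasing in both $z$ and $y$, the function $\bar h$ is increasing. Also $\mathbb E_{\pi_k}f_z(Y)\le\bar h(z)$. To see this, write $f_{et}=f_z(e,t)$ and note that $f_{10}$ is the largest of the four values. Then
$$
\mathbb E_{\pi_k}f_z(Y)\le
\begin{cases}
\mathbb E_{\pi_k}f_z(1,Y_T)=f_{10}-p_{T,k}(f_{10}-f_{11})&\text{if }g_k=L_T,\\
\mathbb E_{\pi_k}f_z(Y_E,0)=f_{00}+p_{E,k}(f_{10}-f_{00})&\text{if }g_k=L_E,\\
f_{10}&\text{if }g_k=A.
\end{cases}\tag{4}
$$
By (2), replacing $p_{T,k}$ by $\phi_T$ in the first line, or $p_{E,k}$ by $\phi_E$ in the second, cannot decrease the right side. After this replacement each line equals $\bar h(z)$.

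Because $Y_r$ is independent of $Z_{r-1}$, this inequality, the induction hypothesis and (1) give
$$
\mathbb E_\Theta\,h(Z_r)\le\mathbb E_\Theta\,\bar h(Z_{r-1})\le\mathbb E_g\,\bar h(Z_{r-1})=\mathbb E_g\,h(Z_r). \tag{5}
$$
This proves (3). Finally, take $r=KN$ and let $h(z)$ be the indicator that $z_k\ne\dagger$ for some $k\in I$. This function is increasing, and by (1) the inequality (3) becomes $\operatorname{FWER}(\Theta)\le\operatorname{FWER}(g)$. ∎

### S1.2 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* A boundary configuration lies in $\mathfrak T_M$ exactly when its $L_T$ arms form a final segment, possibly empty. If $\Theta\in\mathfrak T_M$, the configuration $g$ in (2) has this property, and $\operatorname{FWER}(\Theta)\le\operatorname{FWER}(g)$. Together with $\mathcal B_M\subset\mathfrak T_M$, this gives the equality. If $q$ arms precede the segment, there are $2^q$ ways to assign them $L_E$ or $A$. Excluding $(A,\dots,A)$ leaves $\sum_{q=0}^K2^q-1=2^{K+1}-2$ configurations. ∎

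*Proof of Proposition 1.* Fix the timing and repeat the induction with $\mathbb P$ in place of $\mathbb P_\Theta$. Only the first inequality in (5) needs checking. Condition on $Y_1,\dots,Y_{r-1}$, which determine $Z_{r-1}$, and apply (4) with the conditional distribution of $Y_r$ in place of $\pi_k$. The argument uses only a toxicity probability of at least $\phi_T$ when $g_k=L_T$, and an efficacy probability of at most $\phi_E$ when $g_k=L_E$. Both hold by hypothesis, so
$$
\mathbb E\{h(Z_r)\mid Y_1,\dots,Y_{r-1}\}\le\bar h(Z_{r-1}).
$$
Taking expectations gives the required inequality. ∎
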